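# A short proof of local quadratic convergence for the feasible primal-dual interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract** Silva, Soares, and Vicente proved that the feasible primal-dual interior-point method, with suitably updated parameters and possibly inexact steps to the boundary, converges locally at a q-quadratic rate under the standard nondegeneracy assumptions, provided that the binding inequality constraints are concave. We give a short, self-contained proof of this theorem with no additional hypotheses. Treating a constraint and its multiplier as interchangeable factors of one product reduces the original four-case analysis of the step length to a single chain of three inequalities.

With one extra term, the same chain covers nonconcave constraints, if the primal steps stay away from orthogonality to the binding constraint gradients or if the barrier parameter is a sufficiently large multiple of the squared KKT residual.

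## 1 Introduction

Local q-quadratic convergence of primal-dual interior-point methods in nonlinear programming goes back to El-Bakry, Tapia, Tsuchiya, and Zhang [2] and to Yamashita and Yabe [8]. Their assumptions are linear independence of the active gradients, second order sufficiency, and strict complementarity. Only simple bounds are kept strictly satisfied in their setting, so general inequalities need slack variables and may be violated by the iterates.

Methods that keep nonlinear inequalities strictly satisfied must also contend with the curvature of the constraints. Gould, Orban, Sartenaer, and Toint [4] obtained rates arbitrarily close to quadratic by following the barrier trajectory, and Heeman and Forsgren [5] extended that analysis to higher order steps. Tits et al. [7] and Bakhtiari and Tits [1] obtained fast local convergence for feasible methods that modify the Newton iteration.

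The closest work to ours is that of Silva, Soares, and Vicente [6], who studied the plain damped Newton iteration. Their main result [6, Theorem 3.1] gives a q-quadratic rate under the three assumptions above and the usual parameter updates when the binding constraints are concave. It allows a controlled error in the step to the boundary. Their proof, the only one known to us, rests on an estimate of the step length that is derived in four cases: the step may be blocked by a multiplier or by a constraint, and the index may be binding or not. For a blocking constraint, the step length is written as a quotient by the mean value theorem. In the binding case, the error is then absorbed through a six-term identity, and the intermediate gradient is removed by monotonicity.

Here we prove the same theorem without solving for the step length. Whichever quantity blocks the step must vanish at the solution. It is therefore convex, and its complementary partner is bounded away from zero. The tangent inequality for the blocking quantity then gives the estimate in one line, displayed in (12) below. Nonlinear constraints and inexact steps thus need no more work than simple bounds.

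The overall plan, which combines a Newton estimate with a bound on the step length, is that of [2, 6, 8]. So is the device of dividing the linearized complementarity equation by the complementarity product. Lemmas 3.1 and 3.2 are classical, and we prove them only to make the argument complete. Our contribution is the proof of Lemma 3.3 and its reuse for nonconcave constraints.

Section 2 states the method, and Sect. 3 contains the whole proof of the theorem. Section 4, which that proof does not need, treats nonconcave constraints. Section 5 collects some final remarks.

## 2 The feasible primal-dual interior-point method

We keep the notation of [6]. The problem is

$$
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_h}$, and $g:\mathbb R^n\to\mathbb R^{m_g}$, where $m_h=0$ is allowed. Write $w=(x,y,z)$ and $\ell(w)=f(x)+h(x)^\top y+g(x)^\top z$. We call $w$ *interior* if $g(x)<0$ and $z>0$. All norms are Euclidean.

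Let $G(x)=\operatorname{diag}(g(x))$ and $Z=\operatorname{diag}(z)$. Let $e\in\mathbb R^{m_g}$ be the vector of ones and $\bar e=(0,0,e)$. The KKT residual and its Jacobian are

$$
F_0(w)=\begin{pmatrix}\nabla_x\ell(w)\\ h(x)\\ -G(x)z\end{pmatrix},\qquad
F_0'(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla h(x)&\nabla g(x)\\ \nabla h(x)^\top&0&0\\ -Z\nabla g(x)^\top&0&-G(x)\end{pmatrix}. \tag{2}
$$

For $\mu>0$, the Newton step $\Delta w=(\Delta x,\Delta y,\Delta z)$ for the equation $F_0(w)=\mu\bar e$ solves

$$
F_0'(w)\,\Delta w=-F_0(w)+\mu\bar e. \tag{3}
$$

**Algorithm 2.1** (Feasible primal-dual interior-point method [6])

Start from an interior point $w_0$. For $k=0,1,2,\dots$:

*Step 1.* Select $\mu_k>0$ and $\tau_k\in(0,1)$.

*Step 2.* Obtain $\Delta w_k$ from (3) with $w=w_k$ and $\mu=\mu_k$.

*Step 3.* Set

$$
\alpha_k=\min\Big\{1,\ \ \tau_k\min_{i:\,(\Delta z_k)_i<0}\frac{(z_k)_i}{-(\Delta z_k)_i},\ \ \tau_k\min_i\bar\alpha_k^i\Big\}, \tag{4}
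$$

where

$$
0<\bar\alpha_k^i\le\min\{s>0:\ g_i(x_k+s\Delta x_k)=0\},\qquad i=1,\dots,m_g. \tag{5}
$$

*Step 4.* Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

A minimum that does not exist is read as $+\infty$. The choices in Steps 1 and 3 are restricted by fixed constants $\sigma\in(0,1)$ and $c_1,c_2,c_3>0$. Each finite $\bar\alpha_k^i$ must come close to the boundary, in the sense that

$$
-g_i(x_k+\bar\alpha_k^i\Delta x_k)\le -g_i(x_k)\,\min\Big\{\sigma,\ \frac{c_1\|\Delta w_k\|}{1+c_1\|\Delta w_k\|}\Big\}, \tag{6}
$$

and the parameters must satisfy

$$
1-\tau_k\le c_2\|F_0(w_k)\|,\qquad \mu_k\le c_3\|F_0(w_k)\|^2. \tag{7}
$$

These are the rules (8), (9), and (11)–(13) of [6]. They can be met at every interior point where (3) is solvable, because $F_0(w_k)\ne0$ there and equality on the right of (5) is compatible with (6).

## 3 Analysis of local convergence

Let $B(a;r)$ be the open ball with center $a$ and radius $r$. Fix a point $x_*$ and let $\mathcal B=\{i: g_i(x_*)=0\}$ index the binding inequalities. The assumptions are those of [6].

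**(A1)** On some ball $B(x_*;\epsilon)$, the functions $f$, $g$, and $h$ have Lipschitz continuous second derivatives.

**(A2)** The point $x_*$ satisfies the constraints of (1), and the vectors $\nabla h_j(x_*)$, $1\le j\le m_h$, and $\nabla g_i(x_*)$, $i\in\mathcal B$, are linearly independent.

**(A3)** For some $y_*$ and $z_*\ge0$, the point $w_*=(x_*,y_*,z_*)$ satisfies $F_0(w_*)=0$, strict complementarity $z_*-g(x_*)>0$, and second order sufficiency: $u^\top\nabla^2_{xx}\ell(w_*)u>0$ for every $u\neq0$ orthogonal to all the vectors in A2.

In particular, for each $i$, one of the numbers $-g_i(x_*)$ and $(z_*)_i$ is zero and the other is positive.

We study a single iteration, drop the index $k$, and put $\delta=\|w-w_*\|$. The constants in $O(\cdot)$ and the thresholds in "for small $\delta$" depend only on the problem, on $w_*$, and on $c_1,c_2,c_3$. They do not depend on how close $w$ is to the boundary or on the choices made in the algorithm.

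We begin with two classical facts (see [3] for the first and [2, 8] for the second).

**Lemma 3.1** *Under A1–A3, the matrix $F_0'(w_*)$ is nonsingular.*

*Proof* Suppose that $F_0'(w_*)d=0$, where $d=(d_x,d_y,d_z)$. The second block of (2) gives $\nabla h(x_*)^\top d_x=0$. By strict complementarity, the third gives $\nabla g_i(x_*)^\top d_x=0$ for $i\in\mathcal B$ and $(d_z)_i=0$ for $i\notin\mathcal B$. Multiplying the first block by $d_x^\top$ therefore leaves $d_x^\top\nabla^2_{xx}\ell(w_*)d_x=0$, so $d_x=0$ by A3. The first block is now a vanishing linear combination of the vectors in A2, so $d=0$. $\square$

**Lemma 3.2** *Assume A1–A3 and let $\mu>0$ satisfy (7). For small $\delta$, the system (3) has a unique solution, and*

$$
F_0(w)=O(\delta),\qquad w+\Delta w-w_*=O(\delta^2),\qquad \Delta w=O(\delta). \tag{8}
$$

*Proof* By A1, $F_0'$ is Lipschitz continuous near $w_*$. Hence $F_0(w)=O(\delta)$ and $\mu=O(\delta^2)$. By Lemma 3.1, $F_0'(w)^{-1}$ exists and is $O(1)$. From (3) and $F_0(w_*)=0$,

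$$
F_0'(w)(w+\Delta w-w_*)=\int_0^1\big[F_0'(w)-F_0'(w_*+s(w-w_*))\big](w-w_*)\,ds+\mu\bar e=O(\delta^2).
$$

This gives the second estimate, which implies the third. $\square$

For small $\delta$, the segment from $x$ to $x+\Delta x$ therefore lies in $B(x_*;\epsilon)$. The last assumption is needed only to bound the step length.

**(A4)** For every $i\in\mathcal B$, the function $g_i$ is concave.

**Lemma 3.3** *Assume A1–A4, let $w$ be interior, and let (4)–(7) hold. For small $\delta$,*

$$
0\le 1-\alpha\le 1-\tau+O(\|\Delta w\|). \tag{9}
$$

*Proof* There is nothing to prove if $\alpha\ge\tau$. Otherwise (4) gives $\alpha=\tau t$, where $t\in(0,1)$ equals $-z_i/\Delta z_i$ or $\bar\alpha^i$ for some $i$. Of the two functions $w\mapsto z_i$ and $w\mapsto-g_i(x)$, call $p$ the one that determines $t$ and call $q$ the other. Then

$$
p(w+t\Delta w)\le c_1\|\Delta w\|\,p(w), \tag{10}
$$

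since the left side is either zero or bounded by (6).

By (8) and (10), we have $0\le p(w_*)=p(w+t\Delta w)+O(\delta)\le O(\delta)$. But $p(w_*)$ is one of $2m_g$ fixed numbers, so $p(w_*)=0$ for small $\delta$. It follows that $p$ is convex, being linear or covered by A4, and that $q(w_*)>0$ by strict complementarity.

Put $a=\nabla p(w)^\top\Delta w/p(w)$ and $b=\nabla q(w)^\top\Delta w/q(w)$. Since $q(w_*)>0$, we have $b=O(\|\Delta w\|)$. Row $i$ of the last block of (3) is the linearization of $pq=\mu$. Divided by $p(w)q(w)>0$, it reads

$$
a+b=-1+\frac{\mu}{p(w)q(w)}\ \ge\ -1. \tag{11}
$$

Now (10), the tangent inequality for the convex function $p$, and (11) give, in this order,

$$
c_1\|\Delta w\|\ \ge\ \frac{p(w+t\Delta w)}{p(w)}\ \ge\ 1+ta\ \ge\ 1-t-tb. \tag{12}
$$

Thus $1-t\le c_1\|\Delta w\|+|b|=O(\|\Delta w\|)$, and (9) follows from $1-\tau t\le(1-\tau)+(1-t)$. $\square$

The theorem of Silva, Soares, and Vicente follows directly.

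**Theorem 3.1** *Assume A1–A4, and let Algorithm 2.1 be run with the rules (4)–(7). There are constants $\varepsilon,\nu>0$ such that, for every interior $w_0\in B(w_*;\varepsilon)$, the sequence $\{w_k\}$ is well defined, consists of interior points, converges to $w_*$, and satisfies*

$$
\|w_{k+1}-w_*\|\le\nu\|w_k-w_*\|^2 \tag{13}
$$

*for all $k\ge0$.*

*Proof* Let $w$ be interior with $\delta$ small. The step $\Delta w$ exists by Lemma 3.2, and $0<\alpha\le1$. The continuous functions $s\mapsto z_i+s\Delta z_i$ and $s\mapsto-g_i(x+s\Delta x)$ are positive at $0$. By (4), (5), and $\tau<1$, they have no zero in $(0,\alpha]$. Hence $w+\alpha\Delta w$ is interior.

By (7)–(9), $1-\alpha=O(\delta)$. Using (8) again,

$$
w+\alpha\Delta w-w_*=(w+\Delta w-w_*)-(1-\alpha)\Delta w=O(\delta^2). \tag{14}
$$

So there are $\varepsilon,\nu>0$ such that every interior $w_k\in B(w_*;\varepsilon)$ leads to an interior $w_{k+1}$ satisfying (13). Reduce $\varepsilon$ until $\nu\varepsilon\le1/2$. Each iteration then at least halves the distance to $w_*$, and the theorem follows by induction. $\square$

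## 4 The nonconcave case

Assumption A4 entered only through the middle inequality of (12). Without it, a Taylor remainder appears there. Let $L>0$ bound $\|\nabla^2g_i\|$ on $B(x_*;\epsilon)$ for all $i$, and fix $\beta>0$. Each of the following conditions controls the remainder:

$$
g_i(x_k+\bar\alpha_k^i\Delta x_k)-g_i(x_k)\ge\beta\,\bar\alpha_k^i\|\Delta x_k\|, \tag{15}
$$

$$
|\nabla g_i(x_k)^\top\Delta x_k|\ge2\beta\|\Delta x_k\|, \tag{16}
$$

$$
\mu_k\ge\tfrac12L\,(z_k)_i\|\Delta x_k\|^2. \tag{17}
$$

Condition (15) is condition (27) of [6]. The angle condition (28) of [6] implies (16) for large $k$.

**Theorem 4.1** *Assume A1–A3, and let Algorithm 2.1 be run with the rules (4)–(7). There are $\varepsilon,\nu>0$, depending also on $\beta$, such that the following holds for every interior $w_0\in B(w_*;\varepsilon)$. The iterates are well defined and interior, and (13) holds at every iteration at which each $i\in\mathcal B$ with $\bar\alpha_k^i<1$ satisfies at least one of (15)–(17). If all but finitely many iterations are of this kind, then $w_k\to w_*$ q-quadratically.*

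*Proof* The first paragraph of the proof of Theorem 3.1 does not use A4. Since $w+\alpha\Delta w$ lies between $w$ and $w+\Delta w$, (8) shows that the distance to $w_*$ does not increase for small $\delta$. So the iterates are well defined, interior, and stay in $B(w_*;\varepsilon)$.

It remains to prove (9) at the stated iterations, since (14) and the choice $\nu\varepsilon\le1/2$ then finish the proof as before. The proof of Lemma 3.3 needs a change only when $p=-g_i$, $i\in\mathcal B$, and $t=\bar\alpha^i<1$. In place of convexity we use

$$
\big|p(w+t\Delta w)-p(w)-t\nabla p(w)^\top\Delta w\big|\le\tfrac12Lt^2\|\Delta x\|^2. \tag{18}
$$

Keeping the term with $\mu$ in (11), the chain (12) becomes

$$
c_1\|\Delta w\|\ge1-t-tb-E,\qquad E=\frac{t}{p(w)}\Big(\frac{Lt}{2}\|\Delta x\|^2-\frac{\mu}{z_i}\Big).
$$

It suffices to show that $E\le L\|\Delta x\|/(2\beta)$.

Under (17), $E\le0$. Under (15), we have $\beta t\|\Delta x\|\le p(w)$, because $p(w+t\Delta w)\ge0$ by (5), and the bound follows. Finally, (16) implies (15) for small $\delta$. Indeed, (16) and (18) give $|p(w)-p(w+t\Delta w)|\ge\beta t\|\Delta x\|$ once $L\|\Delta x\|\le2\beta$, and this difference is positive by (10) once $c_1\|\Delta w\|<1$. $\square$

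Condition (17) expresses the familiar principle that a large enough barrier parameter outweighs the linearization error; compare [4] and [5, Lemma 3.1]. It can be secured before the step is computed.

**Corollary 4.1** *Assume A1–A3. There is $c_0>0$, depending only on the problem and on $w_*$, such that Theorem 3.1 holds without A4 if $c_3\ge c_0$ and, in addition to (7), $\mu_k\ge c_0\|F_0(w_k)\|^2$ for all $k$.*

*Proof* Let $\zeta=\|F_0'(w_*)^{-1}\|$. For small $\delta$ we have $z_i\le1+\|z_*\|$ and, by (3) and (7), $\|\Delta x\|\le2\zeta\|F_0(w)\|$. So (17) holds at every iteration if $c_0=2L\zeta^2(1+\|z_*\|)$, and Theorem 4.1 applies. $\square$

Some substitute for A4 is needed for the uniform estimate (13). Consider minimizing $v$ over $x=(u,v)$ subject to $g(x)=u^2-v\le0$. Assumptions A1–A3 hold at $w_*=(u_*,v_*,z_*)=(0,0,1)$. For small $\theta>0$, take $w_0=(\theta,\theta^2+\theta^4,1)$ and $\mu_0=\theta^4$. Then $F_0(w_0)=(2\theta,0,\theta^4)$, so (7) permits this $\mu_0$, and

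$$
\Delta w_0=(-\theta,-2\theta^2,0),\qquad g(x_0+s\Delta x_0)=\theta^2(s^2-\theta^2).
$$

Hence $\alpha_0\le\theta$ and $\|w_1-w_*\|\ge\theta(1-\theta)$, whereas $\|w_0-w_*\|\le2\theta$. No fixed $\nu$ satisfies (13) as $\theta\to0$.

## 5 Concluding remarks

Since $\|\Delta w\|=\delta+O(\delta^2)$, the identity in (14) shows that, under A1–A3 and (7), the quadratic estimate is equivalent to $1-\alpha=O(\delta)$. This bound on the step length is therefore exactly what Theorem 3.1 adds to the classical theory of Newton's method, and (12) supplies it.

The proof also uses slightly less than the theorem assumes. The functions $g_i$, $i\in\mathcal B$, need only be concave near $x_*$. Condition (6) enters only through (10), so both the bound involving $\sigma$ and the denominator $1+c_1\|\Delta w_k\|$ can be dropped from it.

All the results are local. Moreover, the constant $c_0$ in Corollary 4.1 depends on the unknown solution, and we have not addressed how to estimate it in practice.
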